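# The Swap Dimension Characterizes Domain Adaptation for Extra Features in the Target Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

When new features are added to a classification problem, the old data lack these features and the new data lack labels. Aritake and Hino (2022) joined the two datasets by optimal transport (OT) and left open when such adaptation can succeed. We give a distribution-free answer for every model set, in terms of a combinatorial parameter $d$ that we call the swap dimension. Let the model set have VC dimension $D$, which can be arbitrarily larger than $d$. In the realizable case, unsupervised adaptation is possible if and only if $d=0$. For general $d$, $\tilde O(D/\varepsilon^2)$ source and unlabeled target samples determine the target classifier, within error $\varepsilon$, up to $(2/\varepsilon)^{O(d)}$ candidates. The number of target labels that are then necessary and sufficient is $\tilde\Theta(d/\varepsilon)$, for every model set with $d\ge2$. The results extend to label noise, to OT shifts of the common features, and to multiple classes. They also show in what sense Aritake and Hino were right to conjecture that linearity in the extra features governs success.

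## 1 Introduction

In supervised classification, the number of labels needed to learn a model set is determined by its VC dimension. Domain adaptation tries to replace these labels with labeled data from another domain. We study the case in which the target domain has more features than the source domain. A source sample consists of common features $x$ and a label $y$. A target sample consists of $x$ and extra features $z$. The aim is to predict $y$ from $(x,z)$, although $y$ and $z$ are rarely or never observed together.

For example, suppose that a hospital introduces a new laboratory test. Its archive contains diagnoses but no test results, and its current patients have test results but no confirmed diagnoses. The hospital needs to know whether these records suffice to train a classifier that uses the test. If they do not, it needs to know how many new diagnoses to confirm.

Aritake and Hino (2022) proposed an OT method for this problem. Their learning bound contains the distance between the estimated and true target distributions, so it does not say when that distance can be made small. They identified the conditions for success as an important open question. From their experiments, they conjectured that linearity of the decision boundary in $z$ is the relevant condition.

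There is one evident obstacle. Suppose that two instances have the same common features and opposite labels. Swapping the two labels changes neither dataset. We call the number of swaps that a model set can perform independently its *swap dimension*, and we prove that swaps are the only obstacle. This holds for finite samples from arbitrary distributions, even when no two samples share a value of $x$ and the conditional distribution of $z$ given $x$ cannot be estimated.

Our contributions are the following.

1. We prove that the models compatible with the source distribution are covered by $(2/\varepsilon)^{O(d)}$ balls of radius $\varepsilon$, whatever the VC dimension. This describes the global minimizers of the OT objective (Theorem 1).
2. We give a learner that needs $O(D\varepsilon^{-2}\log(1/\varepsilon))$ source and unlabeled samples and $O(d\varepsilon^{-1}\log(1/\varepsilon))$ target labels (Theorem 2).
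3. We prove lower bounds that match up to logarithmic factors. The bound on target labels holds for each individual model set (Theorem 3).
4. We show that boundaries $\langle w,z\rangle=g(x)$ with $z\in\mathbb R^q$ have $d\le q$, however complex $g$ is. Linearity in $z$ alone is neither necessary nor sufficient for small $d$ (Section 5).

Section 2 reviews earlier work, and Section 3 defines the problem and the learner. Section 4 states the theorems, Section 5 applies them, and Section 6 discusses limitations. The theorems are proved in the appendix.

## 2 Related Work

### 2.1 Domain Adaptation with Extra Features

The bounds of Ben-David et al. (2010), and joint distribution OT (Courty et al., 2017), concern two domains with the same feature space. Aritake and Hino (2022) adapted the latter to extra features.

Sharper guarantees are known for linear regression. Blitzer et al. (2011) learn weights for target-specific features by linking them to shared ones, and Silvestrin et al. (2022) pool old and new data. The closest statistical result is due to Risebrow and Berrett (2026). They obtain minimax rates for linear regression with missing blocks of well-conditioned sub-Gaussian covariates, and show that unlabeled data reduce the effective dimension. These analyses depend on the linear model and the squared loss. We are not aware of an earlier characterization for general sets of classifiers.

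### 2.2 Learning from Unpaired Data

Learning from label proportions (Yu et al., 2014) and learning with hidden correspondences (Chen et al., 2026) also withhold the pairing of inputs and labels. There, the observed labels belong to the observed inputs. Our two datasets are independent, so even infinite samples can leave the classifier undetermined.

### 2.3 Combinatorial Dimensions

Comparing two instances to eliminate a shared offset is an idea of Manski (1987). Formally, the swap dimension is the VC dimension of a partial concept class (Alon et al., 2021) defined on pairs of instances.

Our packing bound follows the scheme of Mendelson and Vershynin (2003): sample coordinates as in Dudley (1978), split the class recursively, and count shattered sets as in Alon et al. (1997). The count for a multiway split resembles that of Haussler and Long (1995). The new ingredient is Lemma A1, which produces the splits. For finite samples, we combine learning from a cover (Benedek and Itai, 1991), the information chain rule (Yang and Barron, 1999), and minimax duality in the manner of Lattimore and Szepesvári (2019).

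## 3 Problem Formulation

### 3.1 Domain Adaptation for an Extended Feature Space

Let $\Omega^c$ and $\Omega^e$ be standard Borel spaces of common and extra features. Let $\mathcal F$ be a nonempty set of measurable models $f:\Omega^c\times\Omega^e\to\{0,1\}$. As usual in VC theory, suprema over $\mathcal F$ and selections from $\mathcal F$ are assumed measurable. The letters $C,C_0,C_1$ denote universal constants.

The source distribution of $(x,y)$ is $\mathcal P_S$, and the target distribution of $(x,z,y)$ is $\mathcal P_T$. Write $\mu$ and $\mathcal P_T^c$ for the target marginals of $(x,z)$ and $(x,y)$, and $\mu_x$ for the conditional distribution of $z$. With TV denoting total variation distance, put

$$\operatorname{err}_T(f)=\mathcal P_T(f(x,z)\ne y),\qquad \mathrm{opt}=\inf_{f\in\mathcal F}\operatorname{err}_T(f),\qquad \Delta=\mathrm{TV}(\mathcal P_S,\mathcal P_T^c).$$

A problem is *realizable* if $\Delta=0$ and some member of $\mathcal F$ has zero error. The learner receives $n_s$ source samples, $n_t$ unlabeled target samples and $m$ labeled target samples, all independent. The unsupervised problem is the case $m=0$.

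Let $\mu^f$ be the distribution of $(x,f(x,z))$ under $\mu$, and define

$$\delta_\mu(f,g)=\mu(f\ne g),\qquad \rho_{\mu,\mathcal P_S}(f)=\mathrm{TV}(\mu^f,\mathcal P_S).$$

We omit subscripts when they are clear. The triangle inequality gives

$$\rho(f)\le\operatorname{err}_T(f)+\Delta. \tag{1}$$

For Euclidean features and the 0–1 loss, Aritake and Hino minimize over $f$ the OT cost between $\mathcal P_S$ and $\mu^f$, with ground cost $\alpha\|x-x'\|^2+\mathbf 1[y\ne y']$ and $\alpha>0$. This objective vanishes exactly when $\rho(f)=0$.

### 3.2 The Swap Dimension

**Definition 1 (Swap dimension).** The set $\mathcal F$ *swaps* the triples $(x_i,z_i^0,z_i^1)$, $i=1,\dots,k$, if for every $\sigma\in\{0,1\}^k$ there is $f_\sigma\in\mathcal F$ with

$$f_\sigma(x_i,z_i^{\sigma_i})=1,\qquad f_\sigma(x_i,z_i^{1-\sigma_i})=0\qquad(i=1,\dots,k).$$

The $x_i$ need not be distinct. The swap dimension $d$ is the supremum of such $k$.

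The points $(x_i,z_i^1)$ are shattered, so $d$ is at most the VC dimension. Also, $d=0$ exactly when, for each $x$, the sets $\{z:f(x,z)=1\}$, $f\in\mathcal F$, are totally ordered by inclusion.

### 3.3 The Learner

Fix $\varepsilon\in(0,1]$ and let $M_\varepsilon=(2/\varepsilon)^{C_0d}$, with $C_0$ as in Theorem 1 below.

For a finite $\mathcal F_0\subset\mathcal F$, let $V(x,z)=(f(x,z))_{f\in\mathcal F_0}$. Call the set $\{V(x,z):z\in\Omega^e\}$ the *type* of $x$. Fix one representative $\bar x$ of each type that occurs. For each vector in that type, fix one $\bar z$ such that $V(\bar x,\bar z)$ equals that vector.

*Rounding* replaces $(x,y)$ by $(\bar x,y)$, and replaces $(x,z)$ by the representative $(\bar x,\bar z)$ with the same type and vector. These maps are universally measurable, since projections of Borel sets are. Rounded target and source samples lie in finite sets $A$ and $B$, respectively.

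Consider the following game. The learner chooses a map $\Lambda$ from $(A\times B)^n$ to nonempty subsets of $\mathcal F_0$ of size at most $M_\varepsilon$. The opponent chooses distributions $\nu$ on $A$ and $Q$ on $B$, and a model $f\in\mathcal F_0$. The learner's loss is

$$\mathbb E_{U\sim(\nu\otimes Q)^n}\min_{h\in\Lambda(U)}\delta_\nu(h,f)-4\rho_{\nu,Q}(f). \tag{2}$$

The game can be written down from $\mathcal F_0$, $n$ and $M_\varepsilon$ alone.

> **Algorithm 1.**
> **Input:** $n$ source samples, $2n$ unlabeled target samples, $m$ labeled target samples, and $\varepsilon$.
> 1. Form $\mathcal F_0$ by choosing one model for each labeling that $\mathcal F$ gives to the first $n$ unlabeled samples.
> 2. Round the other unlabeled samples and the source samples, obtaining $U\in(A\times B)^n$.
> 3. Draw $\Lambda$ from a minimax mixed strategy for (2), and set $L=\Lambda(U)$.
> 4. Let $\hat f\in L$ make the fewest mistakes on the labeled target samples.
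>
> **Output:** the list $L$ and the model $\hat f$.

Only Step 4 uses target labels.

## 4 Theoretical Analysis

### 4.1 Models Compatible with the Source Domain

We begin with the ideal case in which $\mu$ and $\mathcal P_S$ are known. Here the VC dimension may be infinite.

**Theorem 1.** There is a universal constant $C_0$ with the following property. If $d<\infty$, then for all $\mu$, $\mathcal P_S$ and $\varepsilon\in(0,1]$, there is a list $L\subset\mathcal F$ with $|L|\le(2/\varepsilon)^{C_0d}$ such that

$$\min_{h\in L}\delta_\mu(h,f)\le4\rho(f)+\varepsilon\qquad\text{for all }f\in\mathcal F.$$

In a realizable problem, the global minimizers of the OT objective therefore lie in $(2/\varepsilon)^{C_0d}$ balls of radius $\varepsilon$. If $d=0$, one ball suffices for every $\varepsilon$, so every minimizer has zero error. If $d\ge1$, the uniform distribution on a swapped pair has a minimizer with error one. Thus the objective identifies the target classifier in all realizable problems if and only if $d=0$.

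### 4.2 Learning Bound on the Target Domain

Assume the following conditions.

- The VC dimension of $\mathcal F$ is at most $D$, where $1\le D<\infty$.
- The sample sizes satisfy $n_s\ge n$ and $n_t\ge2n$, where $n\ge D$.

Our main result is the following.

**Theorem 2.** For all $\mathcal P_S$ and $\mathcal P_T$, Algorithm 1 has these guarantees.

(a) Without target labels, it returns a list of at most $(2/\varepsilon)^{C_0d}$ models with

$$\mathbb E\min_{h\in L}\operatorname{err}_T(h)\le5\,\mathrm{opt}+4\Delta+\varepsilon+C\sqrt{\frac{D\ln(en/D)}n}.$$

(b) If $m\ge d$, then for a suitable choice of $\varepsilon$,

$$\mathbb E\operatorname{err}_T(\hat f)\le10\,\mathrm{opt}+8\Delta+C\sqrt{\frac{D\ln(en/D)}n}+C\,\frac{d\ln(em/d)}m.$$

When $d=0$, the last term is omitted and $m=0$ is allowed.

The bound has three parts. The first, $10\,\mathrm{opt}+8\Delta$, measures noise, misspecification and shift, and is zero in realizable problems. The second contains the VC dimension, but is paid entirely with source and unlabeled samples. Only the third requires target labels, and it depends on $\mathcal F$ only through $d$.

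### 4.3 Lower Bounds

The next theorem concerns worst-case expected error over realizable problems. Learners may be randomized and may return models outside $\mathcal F$. The error of a list is that of its best member.

**Theorem 3.**

(a) Let $\mathcal F$ be any model set with $d\ge1$, and let the learner know $\mu$ and $\mathcal P_S$. Its error is at least $1/2$ if $m=0$, and at least $\min\{1/4,(d-1)/(8m)\}$ if $m\ge1$. An unsupervised learner needs lists of size at least $e^{d/8}$ to reach error $1/4$.

(b) For all $d\ge1$ and $k\ge2$, there is a model set of swap dimension $d$ for which an unsupervised learner needs lists of size at least $\frac12(k/4)^{d/2}$ to reach error $1/(4k)$.

(c) For all $D\ge1$ and $0\le d\le D$, there is a model set with VC dimension $D$ and swap dimension $d$ on which every learner has error at least $\frac1{32}\min\{1,\sqrt{D/n},D/m\}$, where $n=\min\{n_s,n_t\}$.

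Theorems 2 and 3 give the following characterization of realizable adaptation for every model set of finite VC dimension.

- Unsupervised adaptation to arbitrary accuracy is possible if and only if $d=0$.
- If $d\ge2$ and $\varepsilon<1/4$, the number of target labels needed for error $\varepsilon$, given enough other data, is at least $\Omega(d/\varepsilon)$ and at most $O((d/\varepsilon)\log(1/\varepsilon))$.

When $\mu$ and $\mathcal P_S$ are known, Theorem 1 followed by Step 4 gives the same statements without finite VC dimension. If $d=\infty$, no finite number of target labels suffices.

Supervised learning alone achieves error $O(D/m)$ (Haussler et al., 1994). Hence, up to logarithmic factors, the worst minimax error among model sets with dimensions $2\le d\le D$ is

$$\min\left\{1,\ \frac dm+\min\left\{\sqrt{\frac Dn},\frac Dm\right\}\right\},\qquad n=\min\{n_s,n_t\}.$$

### 4.4 Shift of the Common Features and Multiple Classes

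The term $\Delta$ can be removed under the usual assumption of OT-based adaptation. Let $\Omega^c=\mathbb R^p$. Suppose that both marginals of $x$ have finite second moments and that the source marginal has a density. The optimal plan between them for squared distance is then unique and is induced by a map $\mathcal T$ (Brenier, 1991).

**Theorem 4.** Suppose that $\mathcal P_T^c$ is the distribution of $(\mathcal T(x),y)$ under $\mathcal P_S$. Optimally match the common features of $N$ source samples to those of $N$ additional unlabeled target samples, and transfer the labels along the matching. Give Algorithm 1, as its source data, $n$ of the resulting pairs $(x,y)$, drawn uniformly without replacement. Then the bounds of Theorem 2 hold without the term $\Delta$ in the limit $N\to\infty$.

Now let there be $K\ge2$ classes. A *cycle* is a tuple $(x;z_1,\dots,z_\ell;y_1,\dots,y_\ell)$ with $\ell\ge2$ distinct labels. Put $y_{\ell+1}=y_1$. A model is in *state* $b\in\{0,1\}$ on this cycle if $f(x,z_j)=y_{j+b}$ for all $j$.

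Let $d$ be the largest number of cycles on which $\mathcal F$ realizes every combination of states. For $K=2$ this is Definition 1. Let $D$ bound the VC dimension of the graphs of the models.

**Theorem 5.** For $K$ classes, Theorem 1 holds with $2K$ in place of $4$ and with list size at most $M_\varepsilon=\exp(C_0dK^2\ln^2(K/\varepsilon))$. With the same replacements, Algorithm 1 satisfies

$$\mathbb E\operatorname{err}_T(\hat f)\le CK\left(\mathrm{opt}+\Delta+\sqrt{\frac{D\ln(eKn/D)}n}\right)+2\varepsilon+\frac{2\ln M_\varepsilon}m,$$

where the last term is omitted if $d=0$. Theorem 3(a) holds unchanged.

For each fixed $K$, the characterization therefore persists, with one more logarithmic factor.

## 5 Examples

### 5.1 Boundaries Linear in the Extra Features

Let $\mathcal H$ be any set of real functions on $\Omega^c$, and fix $\phi:\Omega^c\times\Omega^e\to\mathbb R^q$. Consider the models

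$$f(x,z)=\mathbf 1[\langle w,\phi(x,z)\rangle\ge g(x)],\qquad w\in\mathbb R^q,\ g\in\mathcal H.$$

This set has $d\le q$. Indeed, for swapped triples put $a_i=\phi(x_i,z_i^1)-\phi(x_i,z_i^0)$. The offset $g(x_i)$ cancels, so the numbers $\langle w,a_i\rangle$ take every strict sign pattern. A nontrivial relation $\sum_i\lambda_ia_i=0$ would forbid the pattern given by the signs of the $\lambda_i$. The $a_i$ are therefore linearly independent.

If $\Omega^e=\mathbb R^q$, $\phi(x,z)=z$ and $0\in\mathcal H$, the triples $(x,-e_i,e_i)$ show that $d=q$. If instead $w$ is fixed, the cancellation gives $d=0$.

In particular, halfspaces with $p$ common and $q\ge2$ extra features need $\tilde\Theta(q/\varepsilon)$ target labels under arbitrary distributions, independently of $p$. It suffices to have $\tilde O((p+q)/\varepsilon^2)$ source and unlabeled samples. The boundary $z=\cos x$ discussed by Aritake and Hino belongs to the family above with $q=1$.

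### 5.2 Boundaries for Which the Source Does Not Help

Let $\Omega^e=\mathbb R$, and let $\mathcal H$ be a vector space of dimension $p\ge2$. Choose $x_1,\dots,x_p$ at which its members take arbitrary prescribed values. The bands $\mathbf 1[|z-g(x)|\le1]$ swap the triples $(x_i,0,3)$, by taking $g(x_i)=3\sigma_i$. The models $\mathbf 1[g(x)z\ge0]$ swap the triples $(x_i,-1,1)$, by taking $g(x_i)=2\sigma_i-1$.

Both sets have $d\ge p$ and VC dimension $O(p)$. By Theorem 3(a), unlimited source and unlabeled data improve the worst-case supervised error by at most a constant factor.

The conjecture of Aritake and Hino is thus correct in the following sense. A linear boundary with a common slope makes the cost in target labels independent of $g$, and two parallel boundaries already destroy this property. However, the second set above is linear in $z$ and hard, whereas Section 5.1 allows a nonlinear $\phi$. The exact criterion is the swap dimension.

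## 6 Conclusion

The swap dimension determines whether distribution-free adaptation for extra features is possible without target labels. When it is not, the same parameter determines the number of labels needed, up to a logarithmic factor.

Several questions remain. Algorithm 1 is not computationally efficient, and our statements about the OT method concern its global minimizers, not its alternating iteration. Theorem 4 gives no rate in $N$. We have not optimized the factor multiplying $\mathrm{opt}$ or closed the logarithmic gaps.

## A Proofs

### A.1 A Packing Bound

For binary models $f,g$, put $u_x=\mu_x(f>g)$ and $v_x=\mu_x(f<g)$, and define

$$s_\mu(f,g)=2\,\mathbb E_x\min\{u_x,v_x\}.$$

Since $\delta_\mu(f,g)=\mathbb E(u_x+v_x)$ and $\mathrm{TV}(\mu^f,\mu^g)=\mathbb E|u_x-v_x|$, we have

$$\delta_\mu(f,g)=\mathrm{TV}(\mu^f,\mu^g)+s_\mu(f,g). \tag{A1}$$

Thus $s_\mu$ is the part of the disagreement that the source cannot see.

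**Theorem A1.** Let $0<\varepsilon\le\gamma\le1/2$. Suppose that $M$ members of $\mathcal F$ pairwise satisfy $s_\mu(f,g)\ge\gamma\delta_\mu(f,g)+\varepsilon$. Then

$$\ln M\le Cd\ln(1/\gamma)\ln(1/\varepsilon).$$

Throughout the proof, set

$$\beta=\gamma/12,\qquad \tau=(\beta^3/340)^2,\qquad c=1/\log_2(1/\tau).$$

Then $2^{-1/c}=\tau$, $c\le1/4$ and $1/c\le C\ln(1/\gamma)$. For a set $S$ of positions, $b\in\{0,1\}$ and $i\in S$, define

$$G_i^{S,b}=\{f:\ f(i)=b,\ f(j)\ne b\text{ for all }j\in S\setminus\{i\}\}.$$

For fixed $S$ and $b$, these sets are disjoint.

**Lemma A1.** Let $I$ be finite, and let $\pi$ be a distribution on $\{0,1\}^I$ such that

$$\sum_{i\in S}\pi(G_i^{S,b})^c\le1\qquad\text{for all }S\subset I,\ b\in\{0,1\}. \tag{A2}$$

Then independent $f,g\sim\pi$ satisfy

$$2\,\mathbb E\min\{|\{f>g\}|,|\{f<g\}|\}\le\gamma\,\mathbb E|\{f\ne g\}|.$$

*Proof.* We construct a score $\psi(f)$ such that every coordinate of $f$ is nearly increasing in $\psi(f)$.

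Let $b_i$ be a least likely value of $f(i)$. Put $E_i=\{f:f(i)=b_i\}$ and $q_i=\pi(E_i)\le1/2$. Positions with $q_i=0$ contribute nothing and are discarded. Number the others so that $q_1\le q_2\le\cdots$.

*Step 1: two positions.* Let $j<i$, and apply (A2) to $S=\{i,j\}$.

If $b_j=b_i$, the two sets in (A2) are $E_j\setminus E_i$ and $E_i\setminus E_j$. The first has the smaller probability, so

$$\pi(E_j\setminus E_i)\le2^{-1/c}=\tau. \tag{A3}$$

If $b_j\ne b_i$, the two sets are $E_i\cap E_j$ and the complement of $E_i\cup E_j$. Their probabilities are $u$ and $v=1-q_i-q_j+u\ge u$. Hence $u^c\le1/2$, and also $u^c\le1-v^c\le1-v\le2q_i$. Therefore

$$\pi(E_i\cap E_j)=(u^c)^{1/c-2}(u^c)^2\le16\tau q_i^2. \tag{A4}$$

*Step 2: a sparse cover.* Build a set $J$ by examining the positions in order. Put $i$ in $J$ if

$$N_i=E_i\setminus\bigcup_{j\in J,\ j<i}E_j\quad\text{satisfies}\quad\pi(N_i)\ge\beta q_i.$$

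The sets $N_j$, $j\in J$, are disjoint. We claim that

$$\sum_{j\in J}\sqrt{q_j}\le85\beta^{-2}. \tag{A5}$$

Fix $b$ and $r=2^{-k}$ with $k\ge1$. Let $J'=\{j\in J:b_j=b,\ r/2<q_j\le r\}$. For $j\in S\subset J'$,

$$\pi(G_j^{S,b})\ge\pi(N_j)-\sum_{i\in S\setminus\{j\}}\pi(N_j\cap E_i).$$

Include each element of $J'$ in $S$ independently with probability $\beta/2$. Disjointness of the $N_j$ gives

$$\mathbb E_S\sum_{j\in S}\pi(G_j^{S,b})\ge\frac\beta2\sum_{j\in J'}\beta q_j-\frac{\beta^2}4\sum_{i\in J'}q_i\ge\frac{\beta^2r|J'|}8.$$

Each probability on the left is at most $r$, so by (A2) their sum is at most $r^{1-c}$. Thus $|J'|\le8\beta^{-2}r^{-c}$. Summing over $b$ and $k$ bounds the left side of (A5) by $16\beta^{-2}\sum_{k\ge1}2^{-k/4}<85\beta^{-2}$.

*Step 3: the score.* Let $\psi=(2b_j-1)/j$ on $N_j$ for $j\in J$, and let $\psi=0$ elsewhere. For every position $i$, define

$$T_i=\{f:(2b_i-1)\psi(f)\ge1/i\}=\bigcup\{N_j:j\in J,\ j\le i,\ b_j=b_i\}.$$

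By (A3) and (A5),

$$\pi(T_i\setminus E_i)\le\sum_{j\in J}\min\{q_j,\tau\}\le\sqrt\tau\sum_{j\in J}\sqrt{q_j}\le\beta.$$

By construction, the sets $N_j$ with $j\in J$ and $j\le i$ cover $E_i$ except for probability at most $\beta q_i$. Applying (A4) to those with $b_j\ne b_i$ gives

$$\pi(E_i\setminus T_i)\le\beta q_i+\sum_{j\in J}\min\{q_j,16\tau q_i^2\}\le\beta q_i+4\sqrt\tau\,q_i\sum_{j\in J}\sqrt{q_j}\le2\beta q_i.$$

*Step 4: inversions.* Suppose that $f(i)>g(i)$ and $\psi(f)\le\psi(g)$. If $b_i=1$, then $f\in E_i$, $g\notin E_i$, and $f\in T_i$ implies $g\in T_i$. Hence either $f\in E_i\setminus T_i$, or both $f\in E_i$ and $g\in T_i\setminus E_i$. If $b_i=0$, the same holds with $f$ and $g$ exchanged. By independence,

$$\Pr\big(f(i)>g(i),\ \psi(f)\le\psi(g)\big)\le3\beta q_i.$$

Finally,

$$\min\{|\{f>g\}|,|\{f<g\}|\}\le|\{f>g\}|\,\mathbf 1[\psi(f)\le\psi(g)]+|\{f<g\}|\,\mathbf 1[\psi(g)\le\psi(f)].$$

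Twice the expected minimum is therefore at most

$$12\beta\sum_iq_i\le\gamma\sum_i2q_i(1-q_i)=\gamma\,\mathbb E|\{f\ne g\}|.\qquad\square$$

Next, consider a finite set of positions divided into blocks of equal size. Define $\hat s$ and $\hat\delta$ like $s_\mu$ and $\delta_\mu$, using the uniform distribution and letting the block play the role of $x$.

A *pair* consists of two positions in one block. A family $\mathcal G$ of binary vectors *swaps* a set $W$ of pairs if it realizes every assignment of the patterns $10$ and $01$ to these pairs. Let $\operatorname{sw}(\mathcal G)$ count such sets $W$, including the empty set.

**Lemma A2.** If $\mathcal G$ is nonempty and $\hat s(f,g)>\gamma\hat\delta(f,g)$ for all distinct $f,g\in\mathcal G$, then $\operatorname{sw}(\mathcal G)\ge|\mathcal G|^c$.

*Proof.* We use induction on $|\mathcal G|$, the case of one element being clear. Otherwise, independent uniform $f,g\in\mathcal G$ satisfy $\mathbb E\hat s>\gamma\,\mathbb E\hat\delta$. The conclusion of Lemma A1 then fails in some block. So there are a subset $S$ of that block and a value $b$ for which the parts $\mathcal G_i=\mathcal G\cap G_i^{S,b}$ satisfy

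$$\sum_{i\in S}|\mathcal G_i|^c>|\mathcal G|^c.$$

At least two parts are nonempty, so every part is smaller than $\mathcal G$. Discard the empty parts.

Suppose that $W$ is swapped by exactly $t\ge1$ parts. The members of a part agree on $S$, so $W$ uses no position of $S$. If $\mathcal G_i$ and $\mathcal G_j$ both swap $W$, then $\mathcal G$ swaps $W\cup\{\{i,j\}\}$. Together with $W$ itself, this gives $1+\binom t2\ge t$ sets swapped by $\mathcal G$. Different $W$ give different sets, because $W$ is recovered by deleting any pair inside $S$. Hence

$$\operatorname{sw}(\mathcal G)\ge\sum_i\operatorname{sw}(\mathcal G_i)\ge\sum_i|\mathcal G_i|^c>|\mathcal G|^c.\qquad\square$$

*Proof of Theorem A1.* Assume $M\ge2$. Draw $\ell=\lceil4\varepsilon^{-2}\ln M\rceil$ independent blocks. Each block consists of one $x$ from the marginal of $\mu$ and $k=\lceil16\varepsilon^{-2}\rceil$ independent draws from $\mu_x$.

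Fix two of the $M$ models. Let $\hat u,\hat v$ be the empirical versions of $u_x,v_x$ in one block. Each has mean absolute error at most $1/(2\sqrt k)$. The variable $2\min\{\hat u,\hat v\}-\gamma(\hat u+\hat v)$ therefore has mean at least $\varepsilon-2/\sqrt k\ge\varepsilon/2$, and it lies in $[-\gamma,1-\gamma]$. Hoeffding's inequality gives

$$\Pr(\hat s\le\gamma\hat\delta)\le e^{-\ell\varepsilon^2/2}\le M^{-2}.$$

By a union bound, there is a sample on which the $M$ restrictions pairwise satisfy $\hat s>\gamma\hat\delta$. In particular, they are distinct.

The sample has at most $\ell k^2\le C_1\varepsilon^{-6}\ln M$ pairs, and a swapped set contains at most $d$ of them. If $d=0$, Lemma A2 gives $M^c\le1$, a contradiction. Otherwise put $w=(\ln M)/d$, which we may assume is at least one. Lemma A2 and the usual bound on a sum of binomial coefficients give $M^c\le(eC_1\varepsilon^{-6}w)^d$. That is,

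$$cw\le\ln(eC_1\varepsilon^{-6})+\ln w.$$

Since $\ln w\le cw/2+\ln(2/c)$, we obtain $w\le(2/c)\ln(2eC_1\varepsilon^{-6}/c)$. The theorem follows from $1/c\le C\ln(1/\gamma)\le C\ln(1/\varepsilon)$. $\square$

### A.2 Proof of Theorem 1

Start with $\mathcal R=\mathcal F$. While $\mathcal R$ is nonempty, choose $h\in\mathcal R$ with $\rho(h)\le\inf_{\mathcal R}\rho+\varepsilon/4$ and add it to $L$. Then remove from $\mathcal R$ every $f$ with

$$\delta(f,h)<2\,\mathrm{TV}(\mu^f,\mu^h)+\varepsilon/2. \tag{A6}$$

Any two chosen models violate (A6). By (A1), they satisfy $s_\mu\ge\delta/2+\varepsilon/4$. Theorem A1 with $\gamma=1/2$ shows that the procedure stops after at most $(2/\varepsilon)^{C_0d}$ choices. Every $f$ is removed by some $h\in L$, and then

$$\delta(f,h)\le2\rho(f)+2\rho(h)+\varepsilon/2\le4\rho(f)+\varepsilon.\qquad\square$$

### A.3 Proof of Theorem 2

**Lemma A3.** The value of the game (2) is at most $\varepsilon+9\sqrt{\ln|\mathcal F_0|/(2n)}$.

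*Proof.* The learner has finitely many pure strategies and the loss is bounded. By the minimax theorem, an optimal mixed strategy exists, and it suffices to achieve the bound against each finitely supported prior on $(\nu,Q,f)$.

Fix such a prior. The chain rule for mutual information gives

$$\sum_{t=0}^{n-1}I(f;U_{t+1}\mid U_{1:t})\le\ln|\mathcal F_0|.$$

Choose $t$ whose term is at most $(\ln|\mathcal F_0|)/n$. Define the posterior means

$$(\bar\nu,\bar Q)=\mathbb E[(\nu,Q)\mid U_{1:t}],\qquad(\nu',Q')=\mathbb E[(\nu,Q)\mid U_{1:t},f].$$

These are the marginals of the two corresponding conditional distributions of $U_{t+1}$. Let $\xi$ be the total variation distance between those conditional distributions. Then $\mathrm{TV}(\bar\nu,\nu')\le\xi$ and $\mathrm{TV}(\bar Q,Q')\le\xi$. Pinsker's and Jensen's inequalities give

$$\mathbb E\xi\le\sqrt{\ln|\mathcal F_0|/(2n)}.$$

The learner outputs the list given by Theorem 1 for $\mathcal F_0$, $\bar\nu$ and $\bar Q$. This list depends only on $U_{1:t}$. Let $h$ be its member closest to $f$ in $\delta_{\bar\nu}$. Since $h$ is a function of $(U_{1:t},f)$,

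$$\begin{aligned}
\mathbb E\delta_\nu(h,f)=\mathbb E\delta_{\nu'}(h,f)&\le\mathbb E\delta_{\bar\nu}(h,f)+\mathbb E\xi\\
&\le4\,\mathbb E\rho_{\bar\nu,\bar Q}(f)+\varepsilon+\mathbb E\xi\\
&\le4\,\mathbb E\rho_{\nu',Q'}(f)+\varepsilon+9\,\mathbb E\xi\\
&\le4\,\mathbb E\rho_{\nu,Q}(f)+\varepsilon+9\,\mathbb E\xi.
\end{aligned}$$

The second line is Theorem 1, and the third is the triangle inequality. The last follows from conditional Jensen's inequality, because $\rho_{\nu,Q}(f)$ is jointly convex in $(\nu,Q)$. $\square$

*Part (a).* Fix $f^*\in\mathcal F$, and let $f_0\in\mathcal F_0$ agree with it on the first $n$ unlabeled samples. Sauer's lemma and the bound for consistent hypotheses (Blumer et al., 1989) give

$$|\mathcal F_0|\le(en/D)^D,\qquad\mathbb E\delta_\mu(f_0,f^*)\le CD\ln(en/D)/n. \tag{A7}$$

Condition on these $n$ samples. Rounding preserves the values of every model in $\mathcal F_0$, and so preserves their distances. It cannot increase $\rho(f_0)$, since it applies the same map $(x,y)\mapsto(\bar x,y)$ to $\mu^{f_0}$ and $\mathcal P_S$. Lemma A3 therefore bounds the conditional expectation of $\min_{h\in L}\delta_\mu(h,f_0)$ by

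$$4\rho(f_0)+\varepsilon+9\sqrt{\ln|\mathcal F_0|/(2n)}.$$

Using $\rho(f_0)\le\rho(f^*)+\delta_\mu(f_0,f^*)$, (1) and the triangle inequality, we obtain

$$\mathbb E\min_{h\in L}\operatorname{err}_T(h)\le5\operatorname{err}_T(f^*)+4\Delta+\varepsilon+5\,\mathbb E\delta_\mu(f_0,f^*)+9\sqrt{\frac{D\ln(en/D)}{2n}}.$$

Now apply (A7), note that $D\ln(en/D)/n\le1$, and take the infimum over $f^*$.

*Part (b).* If $d=0$, the list has one member, and we take $\varepsilon=n^{-1/2}$ in (a).

Otherwise, condition on $L$. Let $p_h$ and $\hat p_h$ be the true and empirical errors of $h$. Since $\mathbb Ee^{-m\hat p_h}=(1-(1-e^{-1})p_h)^m\le e^{-mp_h/2}$, Jensen's inequality gives

$$\mathbb E\max_{h\in L}(p_h/2-\hat p_h)\le\frac1m\ln\sum_{h\in L}\mathbb Ee^{m(p_h/2-\hat p_h)}\le\frac{\ln|L|}m.$$

Also, $\mathbb E\hat p_{\hat f}\le\min_{h\in L}p_h$. Hence

$$\mathbb Ep_{\hat f}\le2\min_{h\in L}p_h+\frac{2\ln|L|}m. \tag{A8}$$

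Combining (A8) with (a) for $\varepsilon=d/m$ proves (b). $\square$

### A.4 Proof of Theorem 3

*Part (a).* We adapt the construction of Ehrenfeucht et al. (1989). Take $d$ swapped triples, or arbitrarily many if $d=\infty$. Let $\mu$ be a mixture whose $i$th component is uniform on $(x_i,z_i^0)$ and $(x_i,z_i^1)$. Label the points by $f_\sigma$, with $\sigma$ uniform, and set $\mathcal P_S=\mathcal P_T^c$.

We use only two properties. First, neither $\mu$ nor $\mathcal P_S$ depends on $\sigma$. Second, the labels on component $i$ depend only on $\sigma_i$, and all of them change when $\sigma_i$ changes.

If no labeled sample comes from component $i$, the expected error on it is at least $1/2$. This proves the claim for $m=0$.

For $m\ge1$ and $d\ge2$, give each of the first $d-1$ components weight $a=\min\{1/(d-1),1/(2m)\}$, and give the remaining weight to the last. Each of the first $d-1$ is missed with probability $(1-a)^m\ge1/2$. The expected error is at least $(d-1)a/4$, as claimed.

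For lists, use equal weights. The error of a fixed model is an average of $d$ independent $[0,1]$-valued variables, each with mean at least $1/2$. By Hoeffding's maximal inequality, a list of at most $M$ models that is independent of $\sigma$ has expected error at least $1/2-\sqrt{\ln M/(2d)}$. Error $1/4$ thus requires $\ln M\ge d/8$.

*Part (b).* On $\{1,\dots,d\}\times\{1,\dots,k\}$, take the models $f_\sigma(x,z)=\mathbf 1[z=\sigma_x]$ with $\sigma\in\{1,\dots,k\}^d$. Pairs that are swapped together are disjoint, and each model has one positive point for each $x$. So exactly one pair per $x$ can be swapped, and the swap dimension is $d$.

Let $\mu$ and $\sigma$ be uniform. The data are independent of $\sigma$. A model with error at most $1/(2k)$ is entirely correct for at least $d/2$ values of $x$. For a fixed model, this has probability at most $2^dk^{-d/2}$. By Markov's inequality, a list with expected error at most $1/(4k)$ contains such a model with probability at least $1/2$. A union bound gives the claim.

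*Part (c).* On $\{1,\dots,D\}\times\{0,1,2,3\}$, take all models with $f(x,0)=0$, $f(x,2)=1$ and

$$(f(x,1),f(x,3))\in\begin{cases}\{00,10,01\},&x\le d,\\ \{00,10\},&x>d.\end{cases}$$

The VC dimension is $D$ and the swap dimension is $d$.

We use Assouad's argument. For uniform $\sigma\in\{0,1\}^D$, let the true model have $f(x,1)=\sigma_x$ and $f(x,3)=0$. Let $x$ be uniform, and put $a=\frac18\min\{1,\sqrt{D/n},D/m\}$. Give $z=0,1,2$ the conditional probabilities

$$\left(\tfrac{1-a}2,\ a,\ \tfrac{1-a}2\right)\ \text{ if }n_s\le n_t,\qquad\left(\tfrac12-a(1-\sigma_x),\ a,\ \tfrac12-a\sigma_x\right)\ \text{ otherwise.}$$

In the first case $\mu$ does not depend on $\sigma$, and in the second $\mathcal P_S$ does not. The other of these two distributions is sampled $n$ times. Flipping $\sigma_x$ changes two of its atoms by $a/D$, and both have mass at least $1/(4D)$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $8a^2/D$ per sample.

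The same flip changes the distribution of a labeled target sample by at most $2a/D$ in total variation. By Pinsker's inequality, the distribution of all the data changes by at most

$$2a\sqrt{n/D}+2am/D\le1/2.$$

Every learner therefore misclassifies $(x,1)$ with probability at least $1/4$. These points have total mass $a$, so the expected error is at least $a/4$. $\square$

### A.5 Proof of Theorem 4

We use the stability of OT: for squared distance, a weak limit of optimal plans with bounded costs is optimal between the limiting marginals (Villani, 2009, Theorem 5.20).

Consider the empirical distribution of the matched triples $(x^s,y,x^t)$. Almost surely, these distributions are tight and have bounded transport costs, and every limit point has $(x^s,y)$-marginal $\mathcal P_S$. By stability and uniqueness, every limit point is concentrated on $x^t=\mathcal T(x^s)$. The empirical distribution of $(x^t,y)$ thus converges weakly to $\mathcal P_T^c$ almost surely. Consequently, the joint distribution $Q_N$ of the $n$ selected pairs converges weakly to $Q_\infty=(\mathcal P_T^c)^{\otimes n}$.

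The selected target indices are uniform and independent of the data, so $Q_N$ and $Q_\infty$ have exactly the same feature marginal. Let $\Phi$ be bounded and universally measurable. For each of the finitely many label vectors, $\Phi$ can be approximated by bounded continuous functions in $L^1$ of this common marginal. The approximation is uniform in $N$, so $\int\Phi\,dQ_N\to\int\Phi\,dQ_\infty$.

Take $\Phi$ to be the expected error of $L$, or of $\hat f$, given the source input. The other inputs are independent of the matching. Under $Q_\infty$, Theorem 2 applies with $\Delta=0$. $\square$

### A.6 Proof of Theorem 5

For models $f,g$ and a fixed $x$, form a directed graph on the labels, with weight $\mu_x(f=y,g=y')$ on the edge $y\to y'$ for $y\ne y'$. Let $\theta_x$ be the maximum, over directed simple cycles, of the smallest weight on the cycle.

The edges of weight greater than $\theta_x$ form an acyclic graph. Choose a numbering $\varphi$ of the labels by $0,\dots,K-1$ that increases along them. The other edges have total weight at most $K^2\theta_x$, so

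$$\int(\varphi(g)-\varphi(f))\,d\mu_x\ge\mu_x(f\ne g)-K^3\theta_x.$$

The left side is at most $K$ times the total variation distance between the two conditional label distributions. Averaging over $x$ gives

$$\delta_\mu(f,g)\le K\,\mathrm{TV}(\mu^f,\mu^g)+K^3\,\mathbb E\theta_x. \tag{A9}$$

Now define a binary problem whose common feature is a cycle $\chi$ and whose extra feature is $b\in\{0,1\}$. Let $\tilde f(\chi,b)=1$ exactly when $f$ is in state $b$ on $\chi$. These binary models have swap dimension $d$.

Define $\tilde\mu$ as follows. Draw a sequence of at least two distinct labels uniformly; there are at most $K^K$ such sequences. Draw $x$ from the marginal of $\mu$, the $z_j$ independently from $\mu_x$, and $b$ uniformly. The probability that $f$ is in state $0$ and $g$ is in state $1$ is at least $K^{-K}\mathbb E\theta_x^K$. By Jensen's inequality,

$$s_{\tilde\mu}(\tilde f,\tilde g)\ge(\mathbb E\theta_x/K)^K.$$

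Run the procedure of Section A.2 with $K\,\mathrm{TV}$ in place of $2\,\mathrm{TV}$ in (A6). By (A9), any two chosen models have $\mathbb E\theta_x\ge\varepsilon/(2K^3)$. Hence $s_{\tilde\mu}\ge2\varepsilon'$, where $\varepsilon'=\frac12(\varepsilon/(2K^4))^K$. Theorem A1, with both parameters equal to $\varepsilon'$, gives $\ln|L|\le C_0dK^2\ln^2(K/\varepsilon)$. Choosing each $h$ within $\varepsilon/(2K)$ of the infimum of $\rho$ gives the radius $2K\rho(f)+\varepsilon$.

Section A.3 now applies with $2K$ in place of $4$ and $4K+1$ in place of $9$. Sauer's lemma for the graphs gives $|\mathcal F_0|\le(eKn/D)^D$. The sets $\{f\ne f^*\}$ have VC dimension at most $D$, so the second bound in (A7) is unchanged. With (A8), this proves the upper bound.

For the lower bound, let the $i$th component in Section A.4 be uniform on the points of the $i$th cycle. Its two states have the same label distribution and disagree at every point. These are the two properties used in the proof of Theorem 3(a). $\square$
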